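# Exact Parameterized Verification of Anonymous Networks with Tree-Shaped Neighbourhood Rules and Bounded Link Usage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study graph transformation systems whose rules relabel a tree-shaped part of a static anonymous network and may quantify universally over whole neighbourhoods. For runs that use each link a bounded number of times, we show that reachability is decidable over all finite networks at once, with all guards evaluated exactly. There is no bound on the size, degree or path length of the network, or on the number of steps of a node. The target may combine a subgraph pattern, a Presburger condition on the neighbourhood of every node, and linear constraints on the proportions of states. For star-shaped rules this includes deadlock. The problem is Ackermann-complete. It becomes undecidable if the bound is dropped, if a unique leader is allowed, or if left-hand sides may be cycles. The proof rests on a scaling theorem: some number of copies of a family of local behaviours can be assembled into one finite execution exactly when the family is balanced and has no trap and no siphon.

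## 1 Introduction

A distributed algorithm is usually meant to work on every network, and its rules often inspect all links of a process at once. A philosopher eats when he holds all his forks, and a node gives up when all its neighbours have refused it. Delzanno and Stückrath [12] model such rules by graph transformation systems with universally quantified patterns (UGTS) and analyse them by a backward search. This search has three limitations. It over-approximates, since in effect it discards the links that violate a guard. Its termination is guaranteed only under a bound on the length of paths. Finally, it looks only for errors witnessed by a subgraph, whereas a deadlock is a statement about all nodes.

We give a procedure without these limitations, under three assumptions of a different kind. Rules relabel a tree-shaped part of the network and do not change its topology. The network is anonymous, so a unique leader cannot be demanded. Each link is used at most $r$ times, not counting steps that merely relabel that one link. Under these assumptions we decide whether some finite network has a run from a given initial condition to a given global target (Theorem 2). The problem is Ackermann-complete. It is undecidable with cyclic left-hand sides, with a leader, or without the bound (Proposition 3). For algorithms that use each link a constant number of times the result is a complete verification method, and the constant need not be known in advance. For other algorithms, such as the Dining Philosophers of [12], it checks all runs up to the bound on all topologies.

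The main difficulty is that a condition on all nodes prevents us from unfolding the network into a finite tree. One can count the ends of links to see whether the behaviours of single nodes fit together into a finite graph. The nodes must also agree on the order of their common steps, however, and this can fail along a cycle of any length. Moreover, a node of unbounded degree can simulate a Petri net on its links, so there are infinitely many behaviours to consider.

We show that, once behaviours may be duplicated, there are only two obstructions to a consistent order. One is a set of events each of which forces a later event of the set, and the other is its mirror image (Theorem 1). A finite automaton can detect both while reading the behaviours one after another. The network then disappears from the problem, and what remains is reachability in a vector addition system with one testable counter. The results we quote are collected in Appendix A, and the proofs omitted from the main text are in Appendix B.

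## 2 Preliminaries

*Network.* Let $Q$ be a finite set of states and $\Lambda$ a finite set of labels with an involution $a\mapsto\bar a$. A *network* is a finite simple undirected graph, whose edges we call *links*. Every node has a state. Every ordered pair $(u,v)$ of adjacent nodes has a label $\lambda(u,v)$, with $\lambda(v,u)=\overline{\lambda(u,v)}$. The involution lets a link carry a direction. In the hypergraph notation of [12], states are unary edges and links are binary edges. We write $H\subseteq G$ if some injective map from the nodes of $H$ to those of $G$ preserves states, links and labels.

*Local Condition.* The *view* of a node $v$ consists of its state and the vector in $\mathbb N^{\Lambda\times Q}$ that counts its neighbours $u$ according to $\lambda(v,u)$ and the state of $u$. A *local condition* gives, for each state, a Presburger formula over such vectors. A network satisfies it if the view of every node does.

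*Counter Automaton.* A *counter automaton* is a finite automaton with $\varepsilon$-moves and finitely many counters over $\mathbb N$, which its transitions increment and decrement. It starts with all counters at zero and accepts in a final state with all counters at zero. It has no zero tests, so it is a labelled vector addition system with states. In a counter automaton *with one testable counter*, one distinguished counter may also be tested for zero, arbitrarily often.

## 3 Tree-Shaped Rules with Bounded Link Usage

We begin with an example that shows which questions we want to answer.

**Example 1.** The following rules try to compute a maximal matching. Initially all nodes are *free* and all links are *new*.

| Rule | Before | After |
|---|---|---|
| ask | a *free* node with a *new* link | the node is *waiting*, and the link is an *ask* pointing away from it |
| accept | an *ask* from a *waiting* node to a *free* node | both nodes are *matched*, and the link is *yes* |
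| refuse | an *ask* from a *waiting* node to a *matched* node | the first node is *free*, and the link is *no* |
| retire | a *free* node all of whose links are *no* | the node is *retired* |

The last rule matches a whole neighbourhood. A node of degree $d$ may take $2d+1$ steps, but no link is matched more than three times.

Can the algorithm stop while a node is still waiting? Every waiting node would then point to another waiting node. This is impossible on a finite tree, but it happens on a ring in which every node asks its successor.

Now allow a node to ask only free neighbours. The ring in which every node is first asked and then asks is still consistent at each node and on each link. It is not a run, because the last node to ask would find its successor waiting. A decision procedure has to tell these two situations apart.

The rules we consider are UGTS rules in the sense of [12] that keep the topology and whose instantiations are trees. They can be defined directly.

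**Definition 1 (Tree rule).** A *rewrite tree* is a finite rooted tree in which every node carries a pair $q\to q'$ of states and every link, read from parent to child, carries a pair $a\to a'$ of labels. A *pattern* is defined in the same way, except that its root carries no states and has at least one child.

A *tree rule* consists of a rewrite tree $L$ and a finite set $U_x$ of patterns for each node $x$ of $L$. The node $x$ is *quantified* if $U_x\neq\emptyset$. The rule is a *star rule* if $L$ and all patterns have depth at most one and no node other than the root is quantified. A *system* is a finite set of tree rules.

**Definition 2 (Rule application).** An *instantiation* of a rule is obtained from $L$ by taking, for each $x$ and each $u\in U_x$, any number of disjoint copies of $u$ and identifying their roots with $x$. A *match* in a network $G$ is an injective map from an instantiation to $G$ that takes links to links and agrees with the old states and labels. Its image must contain every link incident to the image of a quantified node. The resulting *step* replaces the old states and labels by the new ones. A *run* is a finite sequence of steps.

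A rule that ignores the state of a node abbreviates a finite set of rules or patterns. Patterns with several links can count. For instance, one pattern with a *yes* link and a second with a *yes* link and a *no* link express that at least half of the links are *yes* and the rest are *no*.

**Definition 3 (Bounded run).** A step *uses* the links in the image of its match. A rule is *silent* if it has no quantified node, has exactly one link and changes no state. A run is *$r$-bounded* if every link is used by at most $r$ steps of non-silent rules.

A step uses all links of its quantified nodes. Hence in an $r$-bounded run a non-isolated node acts as a quantified node at most $r$ times. The number of its other steps is not bounded.

**Example 2.** All runs of Example 1 are $3$-bounded. In the Dining Philosophers of [12], taking or returning a single fork is silent, and becoming hungry uses no link. Starting and finishing a meal are star rules with a quantified root. A run in which everybody eats at most $m$ times is therefore $4m$-bounded, however often the forks change hands.

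The *census* of a run is the vector $\kappa\in\mathbb N^{Q\times Q}$ that counts the nodes by their first and last state. A *ratio constraint* is a Boolean combination of inequalities $\sum c_{q,q'}\,\kappa(q,q')\ge 0$ with integer coefficients and no constant term.

**Definition 4 (Bounded reachability).** A *query* consists of local conditions $\mathit{Init}$ and $\mathit{Fin}$, a nonempty network $H$ and a ratio constraint $\psi$. A *witness* is a run from a network $G$ to a network $G'$ such that $G$ satisfies $\mathit{Init}$, $G'$ satisfies $\mathit{Fin}$, $H\subseteq G'$, and the census satisfies $\psi$. The *bounded reachability problem* is to decide, given a system, a query and a number $r$, whether there is an $r$-bounded witness.

The network $G$ is not part of the input, and $H$ may contain cycles. If $\mathit{Fin}$ and $\psi$ are trivial, we obtain coverability for the subgraph ordering. The applicability of a star rule at a node is a Presburger property of its view. For systems of star rules, $\mathit{Fin}$ can therefore say that no rule is applicable, which gives deadlock detection. A ratio constraint can say, for example, that fewer than a third of the nodes start as faulty and more than half end in an error state. If $H$ is connected and $\psi$ is trivial, a witness can be restricted to one component, so the answer is the same over connected networks.

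## 4 A Procedure for Bounded Reachability

We first study, independently of any rules, when local behaviours can be assembled into an execution. Let $T$ be a finite set of *types*, each with a length $|p|\geq1$. A type stands for the complete sequence of events on a link. A *letter* is a triple $(p,i,s)$ with $p\in T$, $1\le i\le|p|$ and $s\in\{+1,-1\}$. It stands for the $i$-th event as seen from the end $s$ of the link. Its *partner* is $(p,i,-s)$.

**Definition 5 (Behaviour, gluing).** A *behaviour* is a word of letters together with a partition of its positions into *ports*. The positions of a port, read from left to right, must carry the letters $(p,1,s),\dots,(p,|p|,s)$ for some type $p$ and sign $s$.

A *gluing* of a finite family of behaviours gives every position a rational time and divides all ports into pairs. Times must increase strictly along each behaviour. Paired ports must have the same type, opposite signs and the same times. The gluing is *simple* if any two members of the family are joined by at most one pair.

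Since times increase strictly, paired ports always lie in different members.

**Definition 6 (Balance, trap, siphon).** A finite family $M$ of behaviours is *balanced* if every type has equally many ports of each sign. Let $S$ be a nonempty set of letters, all of which occur in $M$, and let $S^\pm$ consist of these letters and their partners. The set $S$ is a *trap* if every occurrence of a letter of $S$ is followed, somewhere later in the same behaviour, by a letter of $S^\pm$. It is a *siphon* if every such occurrence is preceded, somewhere earlier in the same behaviour, by a letter of $S^\pm$.

We write $nM$ for the family consisting of $n$ copies of $M$.

**Theorem 1 (Scaling).** *For a finite family $M$ of behaviours the following are equivalent.*

1. *For some $n\ge1$ the family $nM$ has a simple gluing.*
2. *For some $n\ge1$ the family $nM$ has a gluing.*
3. *$M$ is balanced and has no trap and no siphon.*

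A gluing must respect the ports, since two nodes that share one event of a link share all of them. Condition 3, in contrast, depends only on the words.

**Example 3.** Take a single type of length one and write $\oplus$ and $\ominus$ for its two letters. The family with the single member $\ominus\oplus$ is balanced but has the trap $\{\ominus\}$. This is the obstruction in the second ring of Example 1.

The family $M$ with the three members $\oplus$, $\ominus\ominus\oplus\oplus$ and $\ominus$ satisfies condition 3. It has no gluing, because the long member has more ports than the other two together. But $2M$ has one: the two copies of $\oplus$ feed one long member, this feeds the second, and the second feeds the two copies of $\ominus$.

We now describe runs by behaviours. Fix a system, a query and a bound $r$, and put $r'=r+(r+1)|\Lambda|$.

**Lemma 1.** *For every $r$-bounded run there is an $r$-bounded run with the same first and last network in which every link is used at most $r'$ times in total.*

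A *role* is a node of the tree $L$ of a rule or a non-root node of one of its patterns. Roles of different rules and patterns are regarded as distinct. A *child set* of a role $x$ is a multiset consisting of the children of $x$ and, if $x$ is quantified, of some number of copies of the set of children of the root of $u$, for each $u\in U_x$. These are the multisets of roles that can appear directly below $x$ in an instantiation.

**Definition 7 (History).** A *history* is a sequence
$$(q_{+},a,q_{-})\;(y_1,s_1)\cdots(y_k,s_k)\;(q'_{+},a',q'_{-}),\qquad k\le r'.$$
The first and last entries give the initial and final states of the two ends of a link, and its label read from the positive end. The *use* $(y_j,s_j)$ says that the end $s_j$ plays the non-root role $y_j$ and the other end plays its parent. We require that the links above $y_1,\dots,y_k$, read in the corresponding directions, successively rewrite $a$ into $a'$. We also require that at most $r$ of the uses belong to non-silent rules.

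From now on the types are the histories. A history with $k$ uses has length $2k+2$: a *start* event, an *open* and a *close* event for each use, and a *stop* event. An open or close letter of the use $(y_j,s_j)$ is an *upward* letter for $y_j$ if its sign is $s_j$, and a *downward* letter for $y_j$ otherwise.

**Definition 8 (Legal behaviour).** A *turn* for a role $x$ is a word $OIC$ of the following form.

- $O$ consists of downward open letters whose roles form a child set of $x$.
- $I$ is empty if $x$ is the root of a rule. Otherwise it is an upward open letter for $x$ followed by the corresponding close letter.
- $C$ is a permutation of the close letters corresponding to $O$.

A behaviour is *legal from $q$ to $q'$* if its word is $\alpha\beta_1\cdots\beta_m\omega$ and there are states $q=q_0,\dots,q_m=q'$ such that:

- $\alpha$ consists of start letters, each recording $q$ for its own end. The view formed by $q$ and the labels and neighbour states recorded in these letters satisfies $\mathit{Init}$.
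- $\omega$ consists of stop letters and satisfies the same conditions for $q'$ and $\mathit{Fin}$.
- $\beta_j$ is a turn for a role carrying $q_{j-1}\to q_j$. If this role is quantified, then $\beta_j$ has exactly $|\alpha|$ open letters.

We regard $q$ and $q'$ as part of a legal behaviour. The shape of a turn follows two-phase locking [13]: an atomic step is simulated by opening its links from the leaves to the root and closing them from the root to the leaves.

A simple gluing of legal behaviours *describes* two networks $G$ and $G'$. Their nodes are the members and their links are the pairs of ports. The network $G$ carries the initial states and labels, and $G'$ the final ones.

**Lemma 2.** *(a) Let $G$ satisfy $\mathit{Init}$ and $G'$ satisfy $\mathit{Fin}$. If an $r$-bounded run from $G$ to $G'$ uses every link at most $r'$ times, then $G$ and $G'$ are described by a simple gluing of legal behaviours in which only corresponding positions of paired ports have equal times.*

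*(b) If a simple gluing of legal behaviours describes $G$ and $G'$, then $G$ satisfies $\mathit{Init}$, $G'$ satisfies $\mathit{Fin}$, and there is an $r$-bounded run from $G$ to $G'$.*

Theorem 1 gives no control over the subgraphs of the resulting network. We therefore treat a copy of $H$ as a single behaviour.

**Definition 9 (Cluster).** A *cluster* consists of a legal behaviour for each node of $H$, together with times and pairs as in a simple gluing, except that ports may remain unpaired. Only corresponding positions of paired ports may have equal times. The final network described by the members and pairs must contain $H$, via the identity on nodes.

The *outer behaviour* of the cluster consists of its unpaired ports, with positions ordered by time. The *census* of a cluster counts its members by first and last state, and likewise for a single legal behaviour.

**Lemma 3.** *One can compute in elementary time counter automata $\mathcal A$ and $\mathcal A_H$ that accept the following words $w\,\#_\kappa$, where $\#_\kappa$ is a separator symbol. For $\mathcal A$, the word $w$ is that of a legal behaviour with census $\kappa$. For $\mathcal A_H$, it is that of the outer behaviour of a cluster with census $\kappa$.*

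**Procedure 1 (Bounded Reachability).**

*Input:* A system, a query and a number $r$.

*Procedure:*

1. Compute the histories and the automata $\mathcal A$ and $\mathcal A_H$.
2. Build an automaton that runs $\mathcal A_H$ once and then $\mathcal A$ any number of times. A testable counter holds the sum of their counters and is tested for zero whenever one of these runs finishes. The accepted words have the form $w_0\#_{\kappa_0}\cdots w_m\#_{\kappa_m}$.
3. Keep only the words in which the family $(w_0,\dots,w_m)$ has no trap and no siphon. There are finitely many sets $S$ of letters, so this is a regular condition.
4. Keep only the words in which this family is balanced and $\kappa_0+\dots+\kappa_m$ satisfies $\psi$. This is a Presburger condition on the numbers of occurrences of symbols, and it is checked with further untested counters (Fact 3).

*Result:* Yes if the resulting automaton accepts some word, and no otherwise.

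We can now state our main result.

**Theorem 2.** *Procedure 1 decides the bounded reachability problem for systems of tree rules, and this problem is Ackermann-complete. In particular, for systems of star rules it is decidable whether an $r$-bounded run on some network satisfying $\mathit{Init}$ reaches a deadlock with a node in a given state.*

*Proof.* Suppose there is an $r$-bounded witness. Lemmas 1 and 2(a) turn it into a simple gluing of legal behaviours. The members at a copy of $H$, with all pairs between them, form a cluster. Replacing them by its outer behaviour gives a family $M$ that has a gluing. By Theorem 1, $M$ is balanced and has no trap and no siphon. Its total census is that of the witness, so the automaton accepts.

Conversely, an accepted word gives a family $M$, consisting of one outer behaviour and some legal behaviours, that satisfies condition 3 of Theorem 1. Its total census $\kappa$ satisfies $\psi$. Take a simple gluing of some $nM$. Replace each copy of the outer behaviour by its cluster, moving the times of the cluster by an order-preserving bijection of $\mathbb Q$ so that the unpaired ports get their times in the gluing. The result is a simple gluing of legal behaviours. By Lemma 2(b) it yields an $r$-bounded run from a network satisfying $\mathit{Init}$ to one that satisfies $\mathit{Fin}$ and contains $H$. The census is $n\kappa$, which satisfies $\psi$ because $\psi$ has no constant terms.

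The automaton is built in elementary time and has one testable counter. By Fact 4 its emptiness is decidable in Ackermannian time. Hardness is Proposition 2 below. ∎

### A Variant Without a Given Bound

The procedure can also check whether a bound covers all runs.

**Lemma 4.** *Given a system, $\mathit{Init}$ and $r$, it is decidable whether every run from a network satisfying $\mathit{Init}$ is $r$-bounded.*

We may therefore try $r=0,1,2,\dots$ in turn. We answer yes as soon as Procedure 1 does. We answer no as soon as Procedure 1 answers no and the test of Lemma 4 succeeds. Since every run is $r$-bounded for some $r$, we obtain the following.

**Proposition 1.** *Whenever this iteration terminates, it correctly decides whether the query has a witness, with no bound on link usage. It terminates if a witness exists, and also if there is an $r$ such that all runs from networks satisfying $\mathit{Init}$ are $r$-bounded.*

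## 5 Lower Bounds

In this section we show that the complexity cannot be improved and that the main assumptions are needed.

**Hardness.** A single guard on a whole neighbourhood can check that all counters of a Petri net are empty.

**Proposition 2.** *Bounded reachability is Ackermann-hard already for star rules, $r=3$, a one-node network $H$, and trivial $\mathit{Fin}$ and $\psi$.*

A fixed network can be searched exhaustively. Hence the size of the smallest network with a witness has no primitive recursive bound.

**Relaxing the Assumptions.** Each of the following changes, made on its own, destroys decidability.

**Proposition 3.** *The existence of a witness is undecidable in each of these cases:*

1. *for star rules, if link usage is not bounded;*
2. *for star rules and $2$-bounded runs, if one may require that exactly one node starts in a given state;*
3. *for $2$-bounded runs, if the left-hand side of a rule may be a cycle of length four.*

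## 6 Conclusions and Related Work

We have shown that tree-shaped rules with whole neighbourhood guards can be verified exactly on all static anonymous networks when link usage is bounded. This complements the backward search of [12,21], which is approximate but allows unbounded runs and changes of topology. We do not know how large the factor $n$ in Theorem 1 has to be, since our proof uses Ramsey's theorem and gives no useful estimate. We also leave open deadlock detection for tree rules that are not stars.

Decidability questions for graph transformation, including relabelling systems, are classified in [3]. Positive results usually restrict the topology or allow losses; see [2,11] for recent work on nested and tree-shaped models. Bounding the interaction instead goes back to context-bounded model checking [26]. It has been applied to communicating automata on pipelines, trees and rings [5], and to coverability in broadcast networks with few sending and receiving phases [17]. To our knowledge, earlier decidability results do not combine arbitrary finite topologies, exact guards and conditions on all nodes.

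The closest predecessor of Theorem 1 is the characterization of reachability in continuous Petri nets by the state equation together with forward and backward firability [14]. If all types have length one, no two nodes need to meet twice, and Theorem 1 is a variant of that characterization. The new content is that conditions of the same kind suffice when nodes must meet the same partners repeatedly.

Linear equations for the ends of links are standard in finite model reasoning with counting [23], and Bojańczyk [4] treats acyclicity conditions on finite graphs without counting. Passing to a covering of an anonymous network is an idea of Angluin [1]. The first step in the proof of Theorem 1 is a linear system indexed by tuples of ordered data. Such systems are studied in [20] for single ordered values and in [15] for tuples of unordered values, and [9] studies continuous Petri nets with ordered data. Those settings have finitely many shapes of transitions, whereas our behaviours have unbounded length. This is why we need a characterization that an automaton can check. The way we obtain an invariant object from Ramsey's theorem and compactness is the argument behind Pestov's fixed point theorem for the automorphism group of $(\mathbb Q,<)$ [25].

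## A Results Used in the Proofs

**Fact 1 (Gordan).** For finitely many vectors in a rational vector space, either some nonempty sum of them, with repetitions allowed, is zero, or some linear functional is positive on all of them.

**Fact 2 (Ramsey).** For all $k$ and $m$ there is an $N$ such that every $3$-colouring of the $k$-element subsets of an $N$-element set is constant on the $k$-element subsets of some $m$-element subset.

**Fact 3 ([16,8]).** A Presburger-definable subset of $\mathbb N^d$ is a finite union of sets $b+\mathbb Nv_1+\dots+\mathbb Nv_k$ with $b,v_i\in\mathbb N^d$, and such a representation is computable in elementary time.

A counter automaton can therefore check a Presburger condition on how often its transitions are taken. It counts them in fresh counters, and before accepting it subtracts the vector $b$ of one of these sets and any number of the corresponding $v_i$.

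**Fact 4.** Nonemptiness of counter automata is Ackermann-hard [10,22]. With one testable counter it is decidable [6] and lies in the class Ackermann, as a special case of nested zero tests [19]. This class is closed under primitive recursive reductions [27].

**Fact 5.** Control state reachability is undecidable for two-counter machines with zero tests [24] and for finite automata with one queue [7]. It is undecidable whether a finite set of Wang tiles admits a doubly periodic tiling of the plane [18].

## B Proofs

### Proof of Theorem 1

Clearly 1 implies 2.

**2 implies 1.** Take a gluing of $nM$ and number its pairs $1,\dots,k$. Make $2k+1$ copies of $nM$ with the same times, indexed by the residues modulo $2k+1$. For the $j$-th pair, join its positive port in copy $i$ to its negative port in copy $i+j$. The residues $\pm1,\dots,\pm k$ are distinct, so no two members are joined twice.

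**2 implies 3.** The families $M$ and $nM$ have the same traps and siphons, and one is balanced if and only if the other is. A family with a gluing is balanced. If $S$ were a trap, consider the latest time at which a letter of $S$ occurs. A letter of $S^\pm$ occurs later in the same behaviour, and its partner occurs at that same later time. One of the two lies in $S$, a contradiction. Siphons are excluded symmetrically.

**3 implies 2.** Let $M$ be balanced and suppose that no $nM$ has a gluing. Then $M$ has at least one port. We construct a trap or a siphon. Only types that occur in $M$ are considered.

*Step 1: Defects.* A *timed link* is a type $p$ together with a strictly increasing tuple of $|p|$ rationals. Let $V$ be the rational vector space whose basis is the set of timed links. For $v\in V$, let $\operatorname{supp}v$ be the finite set of times in the timed links that have a nonzero coefficient in $v$. The group $\Gamma$ of order-preserving bijections of $\mathbb Q$ acts linearly on $V$. Every order-preserving bijection between finite subsets of $\mathbb Q$ extends to an element of $\Gamma$.

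A *timing* $\tau$ gives pairwise distinct times to all positions of $M$, increasing along each behaviour. It turns every port $\pi$, of sign $s(\pi)$, into a timed link $\ell_\tau(\pi)$. Its *defect* is
$$\partial\tau=\sum_\pi s(\pi)\,\ell_\tau(\pi).$$
No terms cancel, so $\operatorname{supp}\partial\tau$ is the set of all times of $\tau$.

If $\partial\tau_1+\dots+\partial\tau_n=0$ with $n\geq1$, we could time the $j$-th copy of $M$ by $\tau_j$. Every timed link would occur equally often with both signs, and pairing these ports would give a gluing of $nM$. So there is no such sum. By Fact 1, for every finite $F\subseteq\mathbb Q$ there is a linear functional $f_F$ on $V$ that is positive on all defects with support in $F$.

*Step 2: An invariant sign.* We claim that there is a map $\operatorname{sg}\colon V\to\{-1,0,1\}$ with the following properties.

- (S1) On every finite subset of $V$ it agrees with the sign of some linear functional.
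- (S2) $\operatorname{sg}(gv)=\operatorname{sg}(v)$ for all $g\in\Gamma$ and $v\in V$.
- (S3) $\operatorname{sg}(\partial\tau)=1$ for every timing $\tau$.

Each instance of these conditions concerns finitely many vectors. By compactness of $\{-1,0,1\}^V$, it suffices to satisfy the instances that concern only vectors of a given finite set $W$. Let $E$ be the union of the supports of these vectors. For $v\in W$ and $B\subseteq\mathbb Q$ with $|B|=|\operatorname{supp}v|$, let $v[B]$ be the unique image of $v$ under $\Gamma$ with support $B$.

Choose $F$ large and apply Fact 2 once for each $v\in W$. This gives $F'\subseteq F$ with $|F'|=|E|$ such that, for each $v\in W$, the sign of $f_F(v[B])$ is the same for all $B\subseteq F'$ of the right size. Take $h\in\Gamma$ with $h(E)=F'$. The sign of $v\mapsto f_F(hv)$ satisfies (S1). If $v$ and $gv$ both lie in $W$, then $hv$ and $hgv$ both have the form $v[B]$ with $B\subseteq F'$, which gives (S2). If $\partial\tau\in W$, then $h\,\partial\tau$ is a defect with support in $F$, which gives (S3). This proves the claim.

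Write $u\le v$ if $\operatorname{sg}(v-u)\ge0$, and $u<v$ if $\operatorname{sg}(v-u)=1$. Let $|v|$ be $v$ if $v\ge0$ and $-v$ otherwise. By (S1), any finite calculation with these relations obeys the usual rules for linear inequalities.

*Step 3: A unit of comparison.* For timed links or finite sets of times, write $A\ll B$ if all times of $A$ are smaller than all times of $B$. By (S2), the sign $\epsilon_p=\operatorname{sg}(\ell-\ell_0)$ is the same for all timed links $\ell_0\ll\ell$ of type $p$.

Let $K$ be the largest length of a type. A *block* is a set of $K$ rationals. For every type $p$ fix $|p|$ indices in $\{1,\dots,K\}$. For a block $A$, let $p[A]$ be the timed link of type $p$ whose times are the elements of $A$ at these indices, counted in increasing order. For blocks $A\ll B$ put
$$d(A,B)=\sum_p\epsilon_p\,\bigl(p[B]-p[A]\bigr).$$
Every summand is $\geq0$, and $d(A,C)=d(A,B)+d(B,C)$ for $A\ll B\ll C$.

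Let $\ell,\ell'$ have type $p$ and lie strictly between $A$ and $B$. If $\epsilon_p\ne0$, then $\epsilon_p\ell$ and $\epsilon_p\ell'$ both lie between $\epsilon_p\,p[A]$ and $\epsilon_p\,p[B]$. If $\epsilon_p=0$, then $\ell-p[A]$ and $\ell'-p[A]$ have sign zero, and so does $\ell-\ell'$. In both cases $|\ell-\ell'|\le d(A,B)$.

Let $D$ be the subspace of vectors whose coefficients sum to zero for each type. Every $v\in D$ is a linear combination of differences of timed links of equal type that occur in $v$. Hence
$$v\in D\ \text{ and }\ A\ll\operatorname{supp}v\ll B\quad\Longrightarrow\quad|v|\le n\,d(A,B)\ \text{ for some }n\in\mathbb N. \tag{1}$$
Since $M$ is balanced, every defect lies in $D$. By (1), (S3) and (S2), we have $d(A,B)>0$ for all blocks $A\ll B$.

By (S2), either $d(A,B)\le d(B,C)$ for all blocks $A\ll B\ll C$, or $d(A,B)\geq d(B,C)$ for all of them. The second case turns into the first if we reverse all behaviours, number the events of each type and the indices in a block backwards, and negate all times. This exchanges traps and siphons. It therefore suffices to find a trap in the first case.

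Given $A\ll B\ll C$ and $n\in\mathbb N$, choose blocks $B=B_0\ll B_1\ll\dots\ll B_{n+1}=C$. By induction, $d(B_i,B_{i+1})\geq d(A,B)$ for every $i$. Summing gives
$$n\,d(A,B)<d(B,C)\qquad\text{for all }A\ll B\ll C\text{ and }n\in\mathbb N. \tag{2}$$

*Step 4: Levels.* For $v\in D$, let $X(v)$ be the set of $x\in\mathbb Q$ such that $|v|\le n\,d(A,B)$ for some $n\in\mathbb N$ and some blocks $A\ll B\ll\{x\}$. This set is upward closed, and it is nonempty by (1). Define
$$\operatorname{lev}(v)=\inf X(v)\in\mathbb R\cup\{-\infty\}.$$
Vectors of sign zero have level $-\infty$. We need four further properties.

- (L1) $\operatorname{lev}(v)\in\operatorname{supp}v\cup\{-\infty\}$, and $\operatorname{lev}(gv)=g(\operatorname{lev}(v))$ for $g\in\Gamma$, where $g(-\infty)=-\infty$.
- (L2) $\operatorname{lev}(u\pm v)\le\max(\operatorname{lev}(u),\operatorname{lev}(v))$.
- (L3) If $\operatorname{lev}(u)<\operatorname{lev}(v)$, then $\operatorname{sg}(u+v)=\operatorname{sg}(v)$.
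- (L4) $\operatorname{lev}(d(B,C))>-\infty$ for all blocks $B\ll C$.

For (L1), note that $X(gv)=gX(v)$ by (S2). Suppose $\operatorname{lev}(v)$ were a real number outside $\operatorname{supp}v$. Choose rationals $y<\operatorname{lev}(v)<x$ with $[y,x]$ disjoint from $\operatorname{supp}v$. Some $g\in\Gamma$ fixes $\operatorname{supp}v$ pointwise and maps $x$ to $y$. Then $gv=v$, which contradicts $x\in X(v)$ and $y\notin X(v)$.

For (L2), let $x\in X(u)\cap X(v)$. A multiple of the larger of the two vectors $d(A,B)$ that witness this is a bound for $|u\pm v|$, so $x\in X(u\pm v)$.

For (L3), the inequality $|v|\le|u|$ would give $X(u)\subseteq X(v)$ and hence $\operatorname{lev}(v)\le\operatorname{lev}(u)$. So $|u|<|v|$.

For (L4), let $x$ be the least element of $B$. For all blocks $A\ll A'\ll\{x\}$ and all $n$, inequality (2) gives $n\,d(A,A')\le n\,d(A,B)<d(B,C)$. So $x\notin X(d(B,C))$.

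*Step 5: The trap.* Call a type $p$ *active* if $\operatorname{lev}(\ell-\ell_0)>-\infty$ for timed links $\ell_0\ll\ell$ of type $p$. By (L1) this does not depend on the choice of $\ell_0$ and $\ell$. By (L4) and (L2), some type is active. For an active type we have $\epsilon_p\neq0$.

Let $p$ be active. By (L1), $\operatorname{lev}(\ell-\ell_0)$ is one of the $2|p|$ times of the pair $(\ell_0,\ell)$, always at the same index. Suppose it were a time of $\ell_0$. Choose $\ell_1\ll\ell_0$ of type $p$ and write
$$\ell-\ell_0=(\ell-\ell_1)-(\ell_0-\ell_1).$$
The levels of both terms on the right would be times of $\ell_1$, contradicting (L2). So there is an index $i_p$ such that $\operatorname{lev}(\ell-\ell_0)$ is always the $i_p$-th time of $\ell$. Put
$$S=\{(p,i_p,-\epsilon_p)\mid p\text{ active}\}.$$
This set is nonempty, and its letters occur in $M$ because $M$ is balanced.

Suppose $S$ is not a trap. Then some behaviour $b$ of $M$ has an occurrence of a letter $(p,i_p,-\epsilon_p)\in S$ that is followed by no letter of $S^\pm$. Choose a timing $\tau$ that puts $b$ after all other members. The time $x$ of this occurrence is then later than that of every other occurrence of a letter of $S^\pm$. Choose a second timing $\tau_0$ all of whose times precede those of $\tau$. Then
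$$\partial\tau=\partial\tau_0+\sum_\pi s(\pi)\bigl(\ell_\tau(\pi)-\ell_{\tau_0}(\pi)\bigr).$$
The port containing our occurrence contributes a term of level $x$ and of sign $-\epsilon_p\cdot\epsilon_p=-1$. Every other port of an active type contributes a term whose level is the time of its letter from $S^\pm$, which is smaller than $x$. The remaining ports contribute terms of level $-\infty$, and $\operatorname{lev}(\partial\tau_0)<x$ by (L1). By (L2) and (L3) we get $\operatorname{sg}(\partial\tau)=-1$, contradicting (S3). Hence $S$ is a trap. ∎

### Proof of Lemma 1

The non-silent uses of a link divide the run into at most $r+1$ periods. Within a period only silent steps use the link. If its label repeats during these steps, delete the silent steps on this link between the two occurrences. They change nothing but this label, and no other step in between depends on it. The result is a run with the same first and last network. Repeating this leaves fewer than $|\Lambda|$ silent uses in each period of each link. ∎

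### Proof of Lemma 2

(a) Choose a positive end for each link and record its history in the run. We list all events of all links in one sequence. The start events come first. Then, for each step in turn, come the open events of the links it uses, by decreasing depth in the instantiation, followed by their close events, by increasing depth. The stop events come last.

Use the positions in this sequence as times, and give each node one port for each of its links. A node that plays the role $x$ in a step sees the open events of the links to its children, then the two events of the link to its parent if there is one, and then the close events of the links to its children. This is a turn for $x$. If $x$ is quantified, all links of the node take part. So all behaviours are legal, and the gluing has the required properties.

(b) The two ports of a pair have the same history. By legality it records the initial and final states of both members correctly. Hence $G$ satisfies $\mathit{Init}$ and $G'$ satisfies $\mathit{Fin}$.

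Fix a decomposition of every behaviour into turns with roles. After each turn, every open letter has occurred as often as the corresponding close letter. So the two letters of a use in a port lie in the same turn. A port has at most one use in a turn, because all open letters of the turn precede all its close letters. Since $|\alpha|$ is the number of ports, every port takes part in every turn for a quantified role.

Call a turn the *parent* of another if one of its downward open letters is paired with the upward open letter of the other. Every turn for a non-root role has exactly one parent, whose role is one level closer to the root. So the turns form a forest. The roles of the children of a turn form a child set of its role. Hence every tree of this forest is an instantiation of a rule.

Give every nonempty turn the closed time interval from its first to its last letter. Give every empty turn a single point, chosen so that the intervals of each behaviour are disjoint and follow the order of its turns. An empty turn is a tree by itself, and we call its point the *commit time* of that tree. For any other tree, choose a commit time $c$ strictly between the open letters and the close letters of its root turn.

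Every link of the tree is opened before $c$ and closed after $c$. This holds for the links at the root, and it passes from the link above a turn to the links below it because the turn has the form $OIC$. Thus $c$ lies in the interval of every turn of the tree. As the intervals of one behaviour are disjoint, different turns of the tree belong to different nodes, so the instantiation is mapped injectively into the network. For the same reason, different trees with the same commit time have no node in common.

Execute the trees in the order of their commit times, breaking ties arbitrarily. Every node meets its turns in their order, and every link meets its uses in their order. By induction each tree finds the old states and labels that it requires. It also contains all links of its quantified nodes, so it is a match. We obtain a run from $G$ to $G'$, and it is $r$-bounded by the definition of histories. ∎

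### Proof of Lemma 3

The automaton $\mathcal A$ guesses $q$ and $q'$. Whether the empty word is legal from $q$ to $q'$ is a finite check, involving the two empty views and the rules whose tree $L$ is a single node. On a nonempty word, $\mathcal A$ guesses the decomposition $\alpha\beta_1\cdots\beta_m\omega$ and the roles while reading.

For every letter $(p,i,s)$ with $i<|p|$ it has a counter, which this letter increments and $(p,i+1,s)$ decrements. These counters stay nonnegative and end at zero exactly when the word can be partitioned into ports. Indeed, in that case the $j$-th occurrences of $(p,1,s),\dots,(p,|p|,s)$ form a port for each $j$. All other conditions of Definition 8 concern only the word.

The finite control checks the states. It also checks the turns for unquantified roles, of which there are finitely many. A legal behaviour with a port has at most $r'$ turns for quantified roles, since that port takes part in all of them. The finite control numbers these turns and checks that they consist of downward open letters, a correct part $I$ and downward close letters. What remains is a Presburger condition on the numbers of occurrences of each letter in $\alpha$, in $\omega$ and in each of these turns. It is checked by Fact 3.

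The automaton $\mathcal A_H$ first guesses, for every two nodes of $H$, whether they are joined by a pair, and if so its history and signs. It checks that the links of $H$ are present with the right final labels. Each pair is treated as a private copy of its type. The automaton then interleaves one copy of $\mathcal A$ for each node of $H$, built for this enlarged set of types and working on its own counters. Each copy must end in the state of its node. Every event of a private type is executed exactly once, jointly by the two copies concerned, and without reading input. The separators of the copies are replaced by a single final separator carrying their total census. Its accepting runs correspond to clusters, and it reads their outer behaviours. All these constructions take elementary time. ∎

### Proof of Lemma 4

Extend every label by a number in $\{0,\dots,r+1\}$, which $\mathit{Init}$ requires to be zero. Replace the rules and patterns by all variants in which silent rules keep these numbers and non-silent rules increase them by one on every link used. Silent rules remain silent.

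If some run is not $r$-bounded, then its shortest prefix with this property is $(r+1)$-bounded. Such a run therefore exists if and only if the new system has an $(r+1)$-bounded run from $\mathit{Init}$ that produces a link with the number $r+1$. This amounts to finitely many instances of Theorem 2, in which $H$ is a single link. ∎

### Proof of Proposition 2

Take a counter automaton with initial state $s_0$ and final state $s_f$, each of whose transitions changes at most one counter, by one. The node states are its states and two new states $\bot$ and $\mathit{ok}$. The labels, all fixed by the involution, are *new*, *dead* and the names of the counters. $\mathit{Init}$ says that every node is in $s_0$ or $\bot$ and that every link is *new*.

A transition from $s$ to $s'$ becomes a rule with root $s\to s'$. For an increment of $c$, the root has one link $\mathit{new}\to c$ to a node that stays in $\bot$. For a decrement it has one such link $c\to\mathit{dead}$. A last rule has the quantified root $s_f\to\mathit{ok}$, whose only pattern is an unchanged *dead* link to a node that stays in $\bot$. Let $H$ be a single node in the state $\mathit{ok}$.

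Every node that starts in $s_0$ simulates the automaton, with the number of its $c$-links as the value of $c$. It can reach $\mathit{ok}$ only from $s_f$ with all counters at zero. Conversely, an accepting run with $m$ increments gives a $3$-bounded witness on a star with $m$ leaves. The claim follows from Fact 4. ∎

### Proof of Proposition 3

We reduce from the problems of Fact 5.

*1.* Use the rules for increments and decrements from the previous proof. A zero test of $c$ is a rule with a quantified root, whose patterns are the unchanged single links to a $\bot$-node with a label other than $c$. Every node that starts in $s_0$ then simulates a given two-counter machine faithfully, and every finite run of the machine is simulated on a sufficiently large star.

*2.* Take an automaton with one queue over an alphabet $\Sigma$, starting in $s_0$ with an empty queue. The node states are its control states, the states *leader*, *idle* and *dead*, and the *cell* states $(x,y)$ with $x\in\Sigma\cup\{\mathit{head}\}$ and $y\in\{\mathit{last},\mathit{inner}\}$. Initially one node is the leader, all others are idle, and all links are *plain*. There is also a directed label *next*. In the following star rules, links are plain and unchanged unless stated otherwise.

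- The first rule has the root $\mathit{leader}\to(\mathit{head},\mathit{last})$ and one child $\mathit{idle}\to s_0$.
- A transition from $s$ to $s'$ that appends $a$ gives rules with root $(x,\mathit{last})\to(x,\mathit{inner})$. The children are $s\to\mathit{dead}$, $\mathit{idle}\to s'$ and $\mathit{idle}\to(a,\mathit{last})$. The link to the third child becomes *next*.
- A transition from $s$ to $s'$ that removes $a$ gives rules with root $(\mathit{head},\mathit{inner})\to\mathit{dead}$. The children are $s\to\mathit{dead}$, $\mathit{idle}\to s'$ and $(a,y)\to(\mathit{head},y)$. The link to the third child is and remains *next*.

After the first step, exactly one node holds a control state. The cells form a path of *next* links, and the cells after the head spell the queue. So every run simulates the automaton. Conversely, every run of the automaton is simulated on a sufficiently large complete graph. A node that ever holds a control state takes part in at most two steps, and a link between cells is used at most twice. Hence all runs are $2$-bounded.

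*3.* Given a set of Wang tiles, let the states be the tiles, each marked or unmarked. The labels are $E,\bar E,N,\bar N$. $\mathit{Init}$ says that every node is unmarked, has exactly one link with each label, and carries a tile that fits those of its four neighbours. Then $E$ and $N$ define permutations of the nodes.

The rules match a four-cycle $v,\ vE,\ vEN=vNE,\ vN$ in which $v$ is unmarked. They mark $v$ and change nothing else. $\mathit{Fin}$ says that all nodes are marked, and $H$ ranges over the marked one-node networks. Each link belongs to the cycles of at most two nodes $v$, so all runs are $2$-bounded.

In a witness the permutations $E$ and $N$ commute. For any node $v$, placing the tile of $vE^iN^j$ at $(i,j)$ then gives a doubly periodic tiling. Conversely, such a tiling gives a witness on a torus with both sides of length at least three. ∎
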